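# Admissible Minimax Estimation under Euclidean Distance Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Strawderman's problem asks in which dimensions the mean of a Gaussian vector has an estimator that is both minimax and Bayes for a proper prior. For squared error it was answered in the early 1970s. We settle it for the unsquared Euclidean distance, where the Bayes estimator is a posterior geometric median and has no closed form. Such an estimator exists if and only if the dimension is at least five. The negative part holds for arbitrary priors. For the positive part we use an idea from Euclidean distance-based Flow Matching: a conditional geometric median can sit exactly on a contaminating atom. We add an atom to an explicit Gaussian scale mixture and show that the resulting median lies between two positive-part James–Stein estimators. In every dimension $n\ge3$ this gives an estimator that is admissible, minimax and exactly zero on a ball, a combination that is impossible under squared error. Its risk at the origin is bounded independently of the dimension.

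## 1 Introduction

Consider estimating $\theta\in\mathbb R^n$ from $X\sim\mathcal N(\theta,I_n)$. For $n\ge3$ the estimator $X$ is minimax but inadmissible. One would like to replace it by a minimax estimator that cannot itself be improved, ideally the Bayes estimator of a proper prior. Under squared error, Strawderman (1971) constructed proper Bayes minimax estimators for $n\ge5$.

That theory uses the square twice. The Bayes estimator is a posterior mean, given by a formula in the marginal density, and its risk has an unbiased estimate. Both tools are lost when the error is measured by $\|\hat\theta-\theta\|$. Estimators that improve on $X$ under this loss have long been known. To our knowledge, however, no explicit one has been shown to be admissible, and Strawderman's problem has remained open.

Our starting point is the work of Heilmann and Ochs (2026) on generative models. They remove the square from the Flow Matching objective and identify the optimal predictor as the geometric median of a posterior under Gaussian noise. For targets contaminated by a point mass, they use the fact that this median equals the atom when the atom dominates, and they control it through the sign of posterior log-odds. For them contamination is a nuisance. We introduce it deliberately, into the prior, where the same mechanism produces a Bayes estimator that thresholds.

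Specifically, we characterize the posterior geometric median for a two-parameter family of priors. A sign analysis of posterior log-odds shows that its shrinkage function is increasing, and this gives the exact range of minimaxity. We then prove admissibility. Finally, we show that in dimension at most four no proper prior has a minimax Bayes estimator.

### 1.1 Related Work

Under squared error, Baranchik (1970) and Stein (1981) gave the standard conditions for minimaxity. Strawderman (1971, 1972) found the critical dimension five, with the negative result stated for spherically symmetric estimators; see also Brown (1971). The continuous part of our prior belongs to the family studied by Faith (1978). Bhagwat, Strawderman and George (2026) recently constructed proper Bayes minimax estimators with several shrinkage targets. The Bayes estimators in all these works are posterior means.

For general losses, Brown (1966) proved that $X$ is inadmissible when $n\ge3$, and Brown (1979) proposed a heuristic reduction to the quadratic case for slowly varying priors. Explicit improvements under concave functions of squared error are given by Brandwein and Strawderman (1980), Kubokawa, Marchand and Strawderman (2015), Marchand and Strawderman (2019), and Hobbad, Marchand and Ouassou (2021). For our loss, the best of these conditions covers Baranchik estimators with constant below $2(n-3)$ and needs $n\ge4$. Ghosh, Mergel and Datta (2008) obtained the constant $2(n-2)$ for the losses $1-e^{-u\|\hat\theta-\theta\|^2/2}$, and mixing over $u$ transfers it to the Euclidean distance. These results do not identify an improvement that is Bayes or admissible for the Euclidean distance.

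Thresholding by univariate posterior medians is due to Abramovich, Sapatinas and Silverman (1998) and was developed by Johnstone and Silverman (2004). Kulkarni, DasGupta and Vidakovic (2026) observe approximate thresholding of a bivariate posterior geometric median numerically. Zhou and Hwang (2005) and Maruyama (2014) construct minimax thresholding estimators under squared error. Under that loss every admissible estimator is generalized Bayes, and hence analytic (Brown, 1971). It therefore cannot be minimax and vanish on a ball.

## 2 Technical Background

Let $Z\sim\mathcal N(0,I_n)$ have density $\varphi$. The risk of an estimator $\hat\theta$ is
$$\mathcal R(\theta,\hat\theta)=\mathbb E\|\hat\theta(\theta+Z)-\theta\|.$$
The estimator $X$ has constant risk $\mathcal R_0=\mathbb E\|Z\|$. The prior $\mathcal N(0,\frac s{1-s}I_n)$ has Bayes risk $\sqrt s\,\mathcal R_0$. Letting $s\nearrow1$ shows that $\hat\theta$ is minimax exactly when $\mathcal R(\theta,\hat\theta)\le\mathcal R_0$ for every $\theta$. An estimator is admissible if no other has risk at most as large everywhere and smaller somewhere.

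### 2.1 Bayes estimators for the Euclidean distance

A prior is a nonzero measure $\pi$ whose marginal $m=\pi*\varphi$ is finite everywhere. It is proper if it has finite mass. We write $\mathbb E_x$ for the posterior expectation given $X=x$. A Bayes estimator satisfies, for almost every $x$,
$$\hat\theta(x)\in\operatorname{Gmed}(\theta\mid X=x)=\operatorname*{arg\,min}_{y\in\mathbb R^n}\ \mathbb E_x\|\theta-y\|.$$
This is the conditional median of Heilmann and Ochs (2026) for the target $\pi$, at time $1/2$ and position $x/2$. It is unique if the posterior is not concentrated on a line (Milasevic and Ducharme, 1987).

### 2.2 Discussion of mathematical details

The proofs are in Appendix A. Since the loss is convex, it suffices to consider nonrandomized estimators. Throughout,
$$g(x)=x-\hat\theta(x),\qquad \rho=\|x\|,\qquad \langle x\rangle=(1+\|x\|^2)^{1/2}.$$
Positive constants $c,C$ may change from line to line and may depend on the dimension, the prior and the estimator. We write $f_1\asymp f_2$ if $c\le f_1/f_2\le C$.

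## 3 Geometric Median Characterization

In this section $n\ge3$. Let $A=\mathcal R_0/n$. For $a>0$ and $w\ge0$ consider the contaminated prior
$$\pi_{a,w}=Aw\,\delta_0+\int_0^1\mathcal N\Big(0,\frac{s}{1-s}I_n\Big)\,s^{1/2}(1-s)^{(a-n)/2-1}\,\mathrm ds. \tag{1}$$
It is proper exactly when $a>n$. The factor $s^{1/2}$ compensates for the larger weight that a geometric median gives to components with small spread.

Let $V\sim\operatorname{Beta}(\frac12,\frac{n+1}2)$ and define
$$\omega(\xi)=\mathbb E\,e^{-V\xi^2/2},\qquad \psi(\xi)=\xi\,\omega(\xi),\qquad k(s)=(1-s)^{a/2-1}e^{s\rho^2/2},$$
$$G(\rho,b)=\int_0^1\psi\Big(\frac{\rho(s-b)}{\sqrt s}\Big)\sqrt s\,k(s)\,\mathrm ds .$$

**Lemma 3.1.** *The posterior geometric median for $\pi_{a,w}$ is unique and has the form $\hat\theta_{a,w}(x)=b(\rho)x$. There is a unique $\rho_0\ge0$ with $G(\rho_0,0)=w$, and $\rho_0>0$ if $w>0$. For $\rho\le\rho_0$ we have $b(\rho)=0$. For $\rho>\rho_0$, the value $b(\rho)$ is the unique solution in $(0,1)$ of $G(\rho,b)=w$. The function*
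$$r(\rho)=\rho^2(1-b(\rho))$$
*is continuous, is continuously differentiable away from $\rho_0$, and tends to $a$ as $\rho\to\infty$.*

The estimator thus equals the atom on the whole ball $\|x\|\le\rho_0$. Outside this ball it is found by solving one monotone scalar equation.

### 3.1 Comparison with James–Stein estimators

We have $\hat\theta_{a,w}(x)=(1-r(\rho)/\rho^2)x$. The central step is to show that the implicitly defined function $r$ is monotone. We assume that
$$w=0,\qquad\text{or}\qquad a<n+2\ \text{ and }\ 0<w\le w_n:=\frac1{25\sqrt{n+2}}. \tag{2}$$

**Theorem 3.2.** *Under (2), the function $r$ increases strictly from $0$ to $a$. In particular,*
$$\Big(1-\frac a{\rho^2}\Big)_+\le b(\rho)\le\Big(1-\frac{\rho_0^2}{\rho^2}\Big)_+ .$$
*If $w=w_n$, then $a-10\sqrt{n+2}\le\rho_0^2<a$.*

For $a=n-2$ and $w=w_n$, the ratio of $\rho_0$ to the threshold $\sqrt{n-2}$ of the usual positive-part James–Stein estimator tends to one as $n\to\infty$.

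## 4 Risk analysis

We first determine when the estimators of Section 3 are minimax and prove their admissibility. We then turn to arbitrary priors.

### 4.1 Minimaxity and admissibility of the geometric median

In place of an unbiased risk estimate, we change variables along the straight path $(1-t)x+t\hat\theta(x)$. This shows that Stein's condition for squared error also controls the lower powers of the distance.

**Lemma 4.1.** *Assume that either*

*(a) $g(x)=r(\rho)x/\rho^2$, where $0\le r(\rho)\le\rho^2$ and $r$ is locally absolutely continuous on $(0,\infty)$, or*

*(b) $\hat\theta$ is a posterior mean.*

*If $\|g\|^2\le2\operatorname{div}g$ almost everywhere, then for every $\theta$ and every $0<q<2$,*
$$\mathbb E\|\hat\theta(\theta+Z)-\theta\|^q\le\mathbb E\|Z\|^q .$$
*The conclusion is strict if the assumed inequality is strict on a set of positive measure.*

For nondecreasing $r<2(n-2)$, case (a) is essentially the result of Ghosh, Mergel and Datta (2008). Case (b) shows that a posterior mean with superharmonic $\sqrt m$ stays minimax when the square is removed. Such an estimator is in general no longer Bayes for its prior. For the Bayes estimator we have the following result.

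**Theorem 4.2.** *Let $n\ge3$ and assume (2).*

1. *The estimator $\hat\theta_{a,w}$ is minimax if and only if $a\le2(n-2)$. In that case its risk is strictly smaller than that of $X$ at every $\theta$, under every loss $\|\hat\theta-\theta\|^q$ with $0<q<2$.*
2. *The estimator $\hat\theta_{a,w}$ is admissible if $a\ge n-2$.*

**Corollary 4.3.** *For $n\ge3$, the estimator $\hat\theta_{n-2,w_n}$ is admissible, is minimax, and vanishes on a ball of positive radius. For $n\ge5$, the same holds for $\hat\theta_{n+1,w_n}$, whose prior is proper. Both estimators have risk at most $12$ at $\theta=0$.*

For comparison, the risk of $X$ grows like $\sqrt n$.

### 4.2 The critical dimension

We now state the answer to Strawderman's problem, which is our main result.

**Theorem 4.4.** *Under the loss $\|\hat\theta-\theta\|$, there is a minimax estimator that is Bayes for a proper prior if and only if $n\ge5$.*

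The negative part assumes no symmetry, smoothness or moments of the prior. Under squared error one has the exact identity $g=-\nabla\log m$, which fails for the geometric median. We show that minimaxity forces an approximate identity $g\approx-\nabla\log H$ for a function $H\asymp m$, with an error that is summable over all scales. Minimaxity also limits the average radial shrinkage. Together these facts prevent $m$ from being integrable when $n\le4$.

### 4.3 Discussion and Limitations

The covariance is assumed known, and thresholding acts on the whole vector rather than on single coordinates. The constants $25$, $10$ and $12$ are not optimized. In particular, the lower bound on $\rho_0$ and the bound on the risk at the origin are informative only in high dimension. Admissibility is proved for the Euclidean distance only. Our monotonicity argument uses the factor $s^{1/2}$ in (1), so it does not decide whether the posterior geometric median of Stein's harmonic prior is minimax.

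## 5 Conclusion

Under Euclidean distance loss, proper Bayes minimax estimators of a Gaussian mean exist exactly from dimension five, and explicit admissible improvements on $X$ exist from dimension three. Removing the square therefore preserves the classical critical dimensions. It does change the possible shapes of admissible minimax estimators, since a posterior geometric median can threshold. Characterizing all priors whose geometric median is minimax remains open.

## Appendix A: Proofs

We recall each statement briefly before proving it. Two auxiliary results, Lemmas A.1 and A.2, are proved at the end and do not depend on the other statements. We write $P=n+2$ and
$$\ell(y)=\mathbb E\|Z+y\|,\qquad \kappa(\xi)=-\frac{\xi\omega'(\xi)}{\omega(\xi)},\qquad \Psi=\kappa\psi=\psi-\xi\psi'.$$

**Lemma (3.1).** *The median is $b(\rho)x$, with $b=0$ up to $\rho_0$ and $G(\rho,b)=w$ beyond it. The function $r$ is continuous, is $C^1$ away from $\rho_0$, and tends to $a$.*

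*Proof.* The posterior is proportional to
$$Aw\,\delta_0+\int_0^1\mathcal N(sx,sI_n)\sqrt s\,k(s)\,\mathrm ds, \tag{3}$$
and $m(x)$ is $\varphi(x)$ times the mass of (3). The posterior is not concentrated on a line, so its median is unique. It is invariant under orthogonal maps fixing $x$, so the median is a multiple of $x$.

For $x\neq0$, the posterior expected loss at $bx$ is proportional to
$$Aw\rho|b|+\int_0^1 s\,k(s)\,\ell\big((s-b)x/\sqrt s\big)\,\mathrm ds .$$
By Lemma A.1, this convex function has derivative $A\rho\,[w\operatorname{sign}b-G(\rho,b)]$ at $b\ne0$.

The function $G$ is continuously differentiable, with $\partial_bG<0$ and $G(\rho,1)<0$ for $\rho>0$. Moreover $G(\rho,0)$ increases strictly from $0$ to $\infty$. This gives the characterization and the continuity of $r$. Differentiability follows from the implicit function theorem.

Fix $\beta>0$. The substitution $s=1-y/\rho^2$ gives
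$$\rho^{1+a}e^{-\rho^2/2}\,G\Big(\rho,1-\frac\beta{\rho^2}\Big)=\int_0^{\rho^2}(\beta-y)\,\omega\Big(\frac{\beta-y}{\sqrt{\rho^2-y}}\Big)y^{a/2-1}e^{-y/2}\,\mathrm dy .$$
By dominated convergence, this tends to a positive multiple of $\beta-a$. Hence $G(\rho,1-\beta/\rho^2)$ tends to $+\infty$ for $\beta>a$ and to $-\infty$ for $\beta<a$. It follows that $r\to a$. ∎

**Theorem (3.2).** *Under (2), $r$ increases strictly from $0$ to $a$. For $w=w_n$ we have $a-10\sqrt P\le\rho_0^2<a$.*

*Proof.* On $[0,\rho_0]$ we have $r=\rho^2$. Let $\rho>\rho_0$, $b=b(\rho)$ and $\xi=\rho(s-b)/\sqrt s$. The functions $\psi,\psi',\Psi$ are evaluated at $\xi$.

*Step 1: the derivative of $r$.* Put $D=-\partial_bG=\rho\int_0^1\psi'k\,\mathrm ds>0$. Differentiating $G=w$ gives
$$D\rho\,b'=\int_0^1\rho^2s\,\psi\sqrt s\,k\,\mathrm ds+\rho\int_0^1(s-b)\psi'k\,\mathrm ds .$$
The function $2(1-s)\sqrt s\,k\,\psi$ vanishes at $s=0$ and $s=1$. We integrate its derivative, using $\partial_s\xi=\rho(s+b)/(2s^{3/2})$ and $G=w$, and obtain
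$$\int_0^1\rho^2s\,\psi\sqrt s\,k\,\mathrm ds=(\rho^2-a-1)w+\int_0^1\frac{\psi k}{\sqrt s}\,\mathrm ds+\rho\int_0^1(1-s)\Big(1+\frac bs\Big)\psi'k\,\mathrm ds .$$
The last integral converges at $0$ because $\psi'\le\omega\le C/|\xi|$. Now
$$(1-s)\Big(1+\frac bs\Big)+s-b=2(1-b)-\frac{s-b}s,\qquad r'=\rho\,[2(1-b)-\rho b'].$$
Therefore
$$-\frac D\rho\,r'=(\rho^2-a-1)w+\int_0^1\frac{\Psi k}{\sqrt s}\,\mathrm ds. \tag{4}$$

*Step 2: posterior log-odds.* For $\eta>0$, the points $s_\pm=be^{\pm\eta}$ correspond to the opposite values $\pm\xi_\eta$, where $\xi_\eta=2\rho\sqrt b\sinh(\eta/2)$. Their posterior weights in the variable $\eta$ are proportional to $p_\pm=s_\pm^{3/2}k(s_\pm)$. We set $p_+=0$ for $\eta\ge\eta_1:=-\log b$. For $\eta<\eta_1$,
$$\frac{\log(p_+/p_-)}{\sinh\eta}=\frac{3\eta}{\sinh\eta}+\rho^2b-(a-2)\sum_{j\ge1}\frac{b^j}j\,\frac{\sinh j\eta}{\sinh\eta}.$$
This is decreasing in $\eta$ if $a\ge2$ and positive if $a<2$. In both cases there is $\eta_0\in[0,\eta_1]$ such that $p_+\ge p_-$ before $\eta_0$ and $p_+\le p_-$ after it.

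With $\psi$ and $\kappa$ now evaluated at $\xi_\eta$,
$$w=\int_0^\infty\psi\,(p_+-p_-)\,\mathrm d\eta,\qquad \int_0^1\frac{\Psi k}{\sqrt s}\,\mathrm ds=\int_0^\infty\kappa\psi\Big(\frac{p_+}{s_+}-\frac{p_-}{s_-}\Big)\mathrm d\eta .$$
Let $\gamma(\eta)$ be the maximum of $\kappa/s_+$ over $[0,\min(\eta,\eta_1)]$. It is nondecreasing. Since $\kappa$ is nondecreasing and $\kappa(\xi)\le\xi^2/P$ by Lemma A.1,
$$\gamma\le\frac\kappa b,\qquad \gamma\le\frac{\rho^2(1-b)^2}P\le\frac rP .$$
The definition of $\gamma$ and the first bound give
$$\kappa\Big(\frac{p_+}{s_+}-\frac{p_-}{s_-}\Big)\le\gamma\,(p_+-p_-)-\kappa\,p_-\Big(\frac1{s_-}-\frac1b\Big).$$
The sign pattern of $p_+-p_-$ and the second bound give
$$\int_0^\infty\gamma\psi\,(p_+-p_-)\,\mathrm d\eta\le\gamma(\eta_0)\,w\le\frac{rw}P .$$
Inserting these estimates into (4), we obtain
$$-\frac D\rho\,r'\le\Big(\rho^2-a-1+\frac rP\Big)w-N(b), \tag{5}$$
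where
$$N(b)=\int_0^b\Psi\Big(\frac{\rho(b-s)}{\sqrt s}\Big)\Big(1-\frac sb\Big)\frac{k(s)}{\sqrt s}\,\mathrm ds>0 .$$
For $w=0$ this already proves $r'>0$.

*Step 3: the atom.* Let $w>0$ and $\bar a=(a+1)P/(P+1)$. Since $a<P$, we have $a<\bar a<P$. We claim that
$$r(\rho)\le\bar a\quad\Longrightarrow\quad r'(\rho)>0. \tag{6}$$
If $r\le\bar a$, the coefficient of $w$ in (5) is at most $\rho^2-\bar a$. We may therefore assume $\lambda^2:=\rho^2-\bar a>0$, and it suffices to prove $N(b)>\lambda^2w_n$.

We have $b\ge b_*:=\lambda^2/\rho^2$, and $N$ is increasing in its argument for fixed $\rho$. On $[0,b_*]$,
$$(\log k)'\ge\frac12\Big(\rho^2-\frac{\bar a}{1-s}\Big)\ge\frac{\rho^2}2(b_*-s).$$
Hence $k(s)\ge1+\lambda^2s/4$ on this interval. Substituting $s=b_*\sigma^2$ gives
$$N(b)\ge2\sqrt{b_*}\int_0^1\Psi\Big(\lambda\frac{1-\sigma^2}\sigma\Big)(1-\sigma^2)\Big(1+\frac{\lambda^2b_*\sigma^2}4\Big)\mathrm d\sigma .$$

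Define $\sigma_0\in(0,1)$ by $\lambda=\sqrt P\,\sigma_0/(1-\sigma_0^2)$ and put $y=\sigma_0^2$. Then
$$b_*\ge\frac{\lambda^2}{\lambda^2+P}=\frac y{y+(1-y)^2}\ge y.$$
For $\sigma\le\sigma_0$, the factor $\Psi$ is at least $e^{-3/2}\sqrt P$ by Lemma A.1. Also
$$\int_0^{\sigma_0}(1-\sigma^2)\,\mathrm d\sigma\ge\tfrac23\sigma_0,\qquad\int_0^{\sigma_0}(1-\sigma^2)\sigma^2\,\mathrm d\sigma\ge\tfrac2{15}\sigma_0^3 .$$
Consequently
$$\frac{N(b)}{\lambda^2}\ge\frac{2e^{-3/2}}{\sqrt P}\Big[\frac23(1-y)^2+\frac P{30}y^3\Big].$$
Using $P\ge5$ and the tangent bound $y^3\ge\frac{27}{16}y-\frac{27}{32}$, the bracket is at least
$$\frac23(1-y)^2-\frac9{32}(1-y)+\frac9{64}\ge\frac9{64}-\frac{243}{8192}>\frac1{10}.$$
Since $2e^{-3/2}/10>1/25$, this proves (6).

Suppose that $r\ge\bar a$ somewhere on $(\rho_0,\infty)$. As $r\to a<\bar a$, there is a last point where $r=\bar a$. Beyond it we have $r<\bar a$, while $r$ is increasing by (6). This is a contradiction. Hence $r'>0$ on all of $(\rho_0,\infty)$. The bounds on $b$ and the inequality $\rho_0^2<a$ follow.

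*Step 4: the threshold.* Using $\psi(\xi)\le\xi$ for $\xi\ge0$ and $e^s\le(1-s)^{-1}$, we get
$$w=G(\rho_0,0)\le\rho_0\int_0^1s(1-s)^{(a-\rho_0^2)/2-1}\,\mathrm ds\le\frac{4\sqrt P}{(a-\rho_0^2)^2}.$$
For $w=w_n$ this says that $(a-\rho_0^2)^2\le100P$. ∎

**Lemma (4.1).** *In cases (a) and (b), the inequality $\|g\|^2\le2\operatorname{div}g$ implies $\mathbb E\|\hat\theta-\theta\|^q\le\mathbb E\|Z\|^q$ for $0<q<2$.*

*Proof.* Fix $u>0$, put $t=u/(1+u)$, and let $T(x)=x-tg(x)$. Expanding the squares shows that
$$\|x-\theta\|^2+u\|\hat\theta(x)-\theta\|^2=(1+u)\|T(x)-\theta\|^2+t\|g(x)\|^2 .$$
In case (b), $T$ is the gradient of a smooth strongly convex function. It is thus a diffeomorphism of $\mathbb R^n$ with positive definite Jacobian. In case (a), the Jacobian has the eigenvalue $1-tr/\rho^2>0$ with multiplicity $n-1$, and one further real eigenvalue. If that eigenvalue is negative, so is the determinant. In both cases the inequality $1-y\le e^{-y}$ gives
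$$\det\nabla T\le e^{-t\operatorname{div}g}\le e^{-t\|g\|^2/2}.$$
Therefore
$$\mathbb E\,e^{-u\|\hat\theta-\theta\|^2/2}\ge(2\pi)^{-n/2}\int e^{-(1+u)\|T(x)-\theta\|^2/2}\det\nabla T(x)\,\mathrm dx=(1+u)^{-n/2}=\mathbb E\,e^{-u\|Z\|^2/2}.$$
In case (a), the integral is taken as a limit over annuli and evaluated by one-dimensional substitution on each ray. This needs no injectivity, since $(1-t)\rho\le\|T(x)\|\le\rho$ fixes the limits of integration.

The claim, including its strict form, now follows from the identity
$$\|z\|^q=c_q\int_0^\infty\big(1-e^{-u\|z\|^2/2}\big)u^{-1-q/2}\,\mathrm du,\qquad c_q>0. \tag{7}$$
∎

**Theorem (4.2).** *Under (2), $\hat\theta_{a,w}$ is minimax if and only if $a\le2(n-2)$, with strict improvement in that case. It is admissible if $a\ge n-2$.*

*Proof.* By Lemma 3.1, $\|g\|=r/\rho$ is bounded, and hence so is the risk.

*Minimaxity.* If $a\le2(n-2)$, then Theorem 3.2 gives, almost everywhere,
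$$2\operatorname{div}g-\|g\|^2=\frac{r\,(2(n-2)-r)}{\rho^2}+\frac{2r'}\rho>0 .$$
So Lemma 4.1 applies. Conversely, suppose the estimator is minimax. The function $\bar r$ of Lemma A.2 is bounded and tends to $a$. Dividing (14) by $L$ and letting $L\to\infty$ gives $a^2/2\le(n-2)a$.

*Admissibility.* We use the method of Blyth (1951), in the spirit of Brown and Hwang (1982). Write $z=\theta-x$. By (3), $m(x)\asymp\langle x\rangle^{-a}$. The identity
$$\mathbb E_x\,e^{h\cdot z}=e^{\|h\|^2/2}\,\frac{m(x+h)}{m(x)} \tag{8}$$
then bounds every exponential moment of $z$ uniformly in $x$.

In (3), the event $1-s\le\frac12\langle x\rangle^{-2}$ has posterior probability at least $c$. Given such an $s$, the vector $z$ is Gaussian with bounded mean and covariance $sI_n$, where $s\ge1/2$. Since $g$ is bounded, the posterior dominates $c$ times Lebesgue measure on the ball $B(\hat\theta(x),1)$.

For $0<\alpha\le1/2$ and $R\ge6$ define
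$$f(\theta)=\langle\theta\rangle^{-\alpha}\langle\theta/R\rangle^{-3},\qquad \lambda(\theta)=\frac\alpha{\langle\theta\rangle}+\frac3{R\langle\theta/R\rangle}.$$
Then $\|\nabla\log f\|\le\lambda\le1$ and $\lambda(x+z)\le2\langle z\rangle\lambda(x)$. Hence
$$|f(x+z)-f(x)|\le Cf(x)\lambda(x)\langle z\rangle^2e^{\|z\|}.$$
Moreover $\int f\,\mathrm d\pi_{a,w}\le C\int fm\,\mathrm dx<\infty$, because $a\ge n-2$.

Fix $x$ and let $u(\theta)=(\theta-\hat\theta)/\|\theta-\hat\theta\|$. By optimality of the median, we can define $u(\hat\theta)$ in the closed unit ball so that $\mathbb E_xu=0$. Consequently $\|\mathbb E_x[fu]\|\le Cf(x)\lambda(x)$.

For $h\in\mathbb R^n$, the function
$$Q(\theta)=\|\theta-\hat\theta-h\|-\|\theta-\hat\theta\|+u(\theta)\cdot h$$
is nonnegative. Its integral over $B(\hat\theta,1)$ equals $\int_{B(0,1)}(\|y-h\|-\|y\|)\,\mathrm dy$. This is a convex radial function of $h$ with positive definite Hessian at $0$, so it is at least $c\min(\|h\|,\|h\|^2)$. Thus
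$$\mathbb E_x\big[f(\theta)\big(\|\theta-\hat\theta\|-\|\theta-\hat\theta-h\|\big)\big]\le f(x)\big[C\lambda(x)\|h\|-c\min(\|h\|,\|h\|^2)\big].$$
When $\alpha$ and $1/R$ are small enough, the right-hand side is at most $Cf(x)\lambda(x)^2$ for every $h$. The constants do not depend on $x$, $\alpha$ or $R$.

Let $\tilde\theta$ satisfy $d(\theta):=\mathcal R(\theta,\hat\theta)-\mathcal R(\theta,\tilde\theta)\ge0$ for all $\theta$. Take $h=\tilde\theta(x)-\hat\theta(x)$ and integrate against $m$. This gives
$$\int f(\theta)\,d(\theta)\,\pi_{a,w}(\mathrm d\theta)\le C\int f\lambda^2\langle x\rangle^{2-n}\,\mathrm dx\le C(\alpha+R^{-\alpha}).$$
Letting $R\to\infty$ and then $\alpha\to0$ shows that $d=0$ Lebesgue-almost everywhere.

An estimator with bounded risk satisfies $\sup_y\int_{B(y,1)}\|g\|<\infty$, so its risk is continuous by dominated convergence. Hence $d=0$ everywhere. ∎

**Corollary (4.3).** *The estimators $\hat\theta_{n-2,w_n}$ for $n\ge3$ and $\hat\theta_{n+1,w_n}$ for $n\ge5$ are admissible and minimax, vanish on a ball, and have risk at most $12$ at the origin.*

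*Proof.* Both choices satisfy (2) and $n-2\le a\le2(n-2)$, so only the risk bound remains. For $n\le144$ it follows from $\mathcal R_0\le\sqrt n$. For $n>144$, Theorem 3.2 gives
$$\|\hat\theta(Z)\|\le\frac{(\|Z\|^2-n)_+}{\sqrt n}+\frac{2+10\sqrt{n+2}}{\|Z\|}.$$
The expectation of the right-hand side is at most $2^{-1/2}+(2+10\sqrt{n+2})/\sqrt{n-2}<12$. ∎

**Theorem (4.4).** *A proper Bayes minimax estimator exists if and only if $n\ge5$.*

*Proof.* Existence is part of Corollary 4.3. Conversely, let $\hat\theta$ be minimax and Bayes for a proper prior $\pi$. After changing it on a null set, we may assume that it is a posterior geometric median for every $x$. Write $z=\theta-x$ and $F=\log m$.

*Step 1: uniform posterior bounds.* Minimaxity gives $\mathbb E\|g(y+Z)\|\le2\mathcal R_0$. Hence $\int_{B(y,2)}\|g\|\le C$ for every $y$.

The posterior has mean $x+\nabla F$ and covariance $I_n+\nabla^2F$. Put $d=\mathbb E_x\theta-\hat\theta=\nabla F+g$. The classical comparison of mean and median, used also by Heilmann and Ochs (2026, Theorem 3.4), reads
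$$\|d\|\le\mathbb E_x\|\theta-\hat\theta\|\le\mathbb E_x\|\theta-\mathbb E_x\theta\|\le(n+\Delta F)^{1/2}.$$
Let $\chi$ be a smooth cutoff that equals one on $B(y,1)$ and is supported in $B(y,2)$. Integration by parts gives
$$\int\chi^2\|d\|^2\le C-2\int\chi\,\nabla\chi\cdot(d-g)\le C+\frac12\int\chi^2\|d\|^2 .$$
Thus $\int_{B(y,1)}\|\nabla F\|\le C$.

Since $F+\|\cdot\|^2/2$ is convex, for $0<\|h\|\le1$ we have
$$\|\nabla F(y+h)\|+1\ge\big(\nabla F(y)\cdot h/\|h\|\big)_+ .$$
Integrating over $h$ yields $\|\nabla F(y)\|\le C$. By (8), all posterior moments of $z$ are bounded uniformly in $x$. In particular $g$ is bounded, and Lemma A.2 applies.

*Step 2: a substitute for the marginal.* Let $K(z)=(2\pi)^{-n/2}\int_{\|z\|}^\infty e^{-t^2/2}\,\mathrm dt$, so that $\nabla K(z)=-\varphi(z)z/\|z\|$. Define
$$M(x)=\int K(z)\,\pi(\mathrm d\theta),\qquad \Sigma(x)=\int\frac{zz^\top}{\|z\|}\varphi(z)\,\pi(\mathrm d\theta),$$
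$$H(x)=M(x)+\int\big(\|z\|-\|z+g(x)\|\big)\varphi(z)\,\pi(\mathrm d\theta).$$
The ratio $K/\varphi$ is positive, continuous and bounded. Step 1 therefore gives $M\asymp m$ and $\|\Sigma\|\le Cm$. Optimality of the median gives $0\le H-M\le\|g\|m$, and hence $H\asymp m$.

The term
$$\int\|z+g(x)\|\varphi(z)\,\pi(\mathrm d\theta)=\min_y\int\|\theta-y\|\varphi(\theta-x)\,\pi(\mathrm d\theta)$$
is locally Lipschitz in $x$, because the minimizers are locally bounded. Wherever it is differentiable, its gradient can be computed with the minimizer held fixed. The kernel $K(z)+\|z\|\varphi(z)$ has gradient $-\|z\|z\varphi(z)$. Thus $H$ is locally Lipschitz and, almost everywhere,
$$\nabla H=\int\big(\|z\|-\|z+g\|\big)\,z\,\varphi(z)\,\pi(\mathrm d\theta).$$
For $z\neq0$ we have $0\le\|z+g\|-\|z\|-g\cdot z/\|z\|\le\|g\|^2/(2\|z\|)$. It follows that
$$\|\nabla H+\Sigma g\|\le\tfrac12\|g\|^2m,\qquad\|\nabla\log H\|\le C\|g\|. \tag{9}$$

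*Step 3: polynomial growth of ratios.* By (9) and (13), the average of $\|\nabla\log H\|$ over any ball of radius $R\ge1$ is at most $C/R$. Consider two nested balls whose radii are at least one and differ by a factor of at most two. By the Poincaré inequality, the averages of $\log H$ over them differ by at most $C$.

The balls $B(x,1)$ and $B(x+h,1)$ are joined by a chain of at most $C\log(2+\|h\|)$ such steps. Since $\log H$ is also Lipschitz, there is $\beta>0$ with
$$H(x+h)\le C\langle h\rangle^\beta H(x)\qquad\text{for all }x,h. \tag{10}$$

*Step 4: $\Sigma$ is close to $MI_n$.* We use that the Fourier transform of $K$ has no zeros. Barnes, Dytso, Liu and Poor (2023) used the one-dimensional form of this fact to study linear conditional medians.

Integration by parts and Lemma A.1 give
$$y\int K(z)e^{y\cdot z}\,\mathrm dz=e^{\|y\|^2/2}\nabla\ell(y)=Ay\,\mathbb E\,e^{(1-V)\|y\|^2/2}.$$
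By analytic continuation, $\widehat K(p)=A\,\Upsilon(\|p\|^2/2)$, where $\Upsilon(t)=\mathbb E\,e^{-(1-V)t}$. The Beta density gives $|\Upsilon^{(j)}(t)|\asymp(1+t)^{-(n+1)/2-j}$ for $t\ge0$ and each $j\ge0$.

The kernel of $\Sigma$ is $-z\nabla K^\top$, whose transform is $\widehat KI_n+\nabla\widehat K\,p^\top$. Hence $\Sigma-MI_n=\mathcal TM$, where $\mathcal T$ is the Fourier multiplier with symbol
$$pp^\top\,\frac{\Upsilon'(\|p\|^2/2)}{\Upsilon(\|p\|^2/2)}.$$
This symbol vanishes at $0$, so $\mathcal T$ annihilates constants. The symbol and all its derivatives are bounded, so multiplication by it is bounded on every Sobolev space of integer order. Equivalently, $\mathcal T$ is bounded on $L^2(\langle h\rangle^{-2J}\mathrm dh)$ for every integer $J$.

Take $2J>2\beta+2+n$ and apply this bound to $M(x+\cdot)-H(x)$. We obtain
$$\int_{B(x,1)}\|\Sigma-MI_n\|^2\le C\int\langle h\rangle^{-2J}\,|M(x+h)-H(x)|^2\,\mathrm dh .$$
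By (9), (10) and $|H-M|\le C\|g\|H$, for almost every $(x,h)$,
$$|M(x+h)-H(x)|\le CH(x)\langle h\rangle^{\beta+1}\Big(\|g(x+h)\|+\int_0^1\|g(x+th)\|\,\mathrm dt\Big).$$
We insert this estimate, divide by $H(x)^2$ and integrate over $x\in B(0,R+1)$. Since (13) holds for every center, we get
$$\int_{B(0,R)}\frac{\|\Sigma-MI_n\|^2}{H^2}\le CR^{n-2},\qquad R\ge1. \tag{11}$$

*Step 5: the marginal has a heavy tail.* Let $v$, $\bar r$ and $\zeta$ be as in Lemma A.2, and put $\mathcal E=\nabla\log H+v$. Since $\|v-g\|\le C\|g\|^2$, Step 2 gives
$$\|\mathcal E\|\le C\|g\|^2+\|g\|\,\frac{\|\Sigma-MI_n\|}H .$$
By (11), (13) and the Cauchy–Schwarz inequality, $\int_{B(0,R)}\|\mathcal E\|\le CR^{n-2}$. Summing over dyadic shells yields
$$\int_{\|x\|>1}\|\mathcal E(x)\|\,\|x\|^{1-n}\,\mathrm dx<\infty. \tag{12}$$

Since $\int\zeta\zeta'=0$,
$$\int2\zeta\zeta'\bar r=\int2\zeta\zeta'(\bar r-n)\ge-\frac12\int\zeta^2(\bar r-n)^2-C .$$
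Inserting this into (14) gives $\int\zeta^2(2\bar r-n^2/2)\le C$. By (13) and Cauchy–Schwarz, $\int_\tau^{\tau+1}|\bar r|\le C$ for every $\tau\ge0$. Therefore
$$\int_0^L\bar r(\tau)\,\mathrm d\tau\le\frac{n^2}4L+C .$$

Let $S(\tau)$ be the average of $\log H$ over the sphere of radius $e^\tau$. Its derivative is $-\bar r(\tau)$ plus the spherical average of $x\cdot\mathcal E(x)$. The latter is integrable over $\tau\ge0$ by (12). Hence $S(L)\ge-n^2L/4-C$.

By Jensen's inequality and $H\asymp m$, the average of $m$ over the sphere of radius $\rho\ge1$ is at least $c\rho^{-n^2/4}$. Thus
$$\infty>\pi(\mathbb R^n)=\int m\,\mathrm dx\ge c\int_1^\infty\rho^{\,n-1-n^2/4}\,\mathrm d\rho .$$
This forces $n<n^2/4$, that is, $n\ge5$. ∎

**Lemma A.1.** *We have $\nabla\ell(y)=A\,\omega(\|y\|)\,y$. The function $\kappa$ is even and nondecreasing on $[0,\infty)$. For $\xi\neq0$ it satisfies $0<\kappa(\xi)<1$ and $\kappa(\xi)\le\xi^2/P$. The function $\psi$ is bounded, with $0<\psi'\le\omega\le1$. The function $\Psi$ is odd and increasing, with $\Psi(\sqrt P)\ge e^{-3/2}\sqrt P$.*

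*Proof.* We use (7) with $q=1$ and $c_1=(2\pi)^{-1/2}$. For $t=u/(1+u)$,
$$\mathbb E\,e^{-u\|Z+y\|^2/2}=(1-t)^{n/2}e^{-t\|y\|^2/2}.$$
Differentiating under the integral gives
$$\nabla\ell(y)=\frac y{\sqrt{2\pi}}\int_0^1t^{-1/2}(1-t)^{(n-1)/2}e^{-t\|y\|^2/2}\,\mathrm dt=A\,\omega(\|y\|)\,y .$$
Since $\|\nabla\ell\|\le1$, the function $\psi$ is bounded.

For $\xi>0$, the value $\kappa(\xi)=\mathbb E[V\xi^2e^{-V\xi^2/2}]/\omega(\xi)$ is the mean of the density on $(0,\infty)$ proportional to
$$u^{-1/2}e^{-u/2}(1-u/\xi^2)_+^{(n-1)/2}.$$
These densities increase with $\xi$ in likelihood ratio order and lie strictly below the $\chi^2_1$ density in that order. Hence $\kappa$ is nondecreasing and $0<\kappa<1$. Weighting by $e^{-V\xi^2/2}$ lowers the mean of $V$, so $\kappa\le\xi^2\,\mathbb EV=\xi^2/P$.

The bounds on $\psi'=\omega(1-\kappa)$ and the monotonicity of $\Psi=\kappa\psi$ follow. Finally,
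$$\Psi(\xi)=\frac{\xi^3}P\,\mathbb E\,e^{-V'\xi^2/2},\qquad V'\sim\operatorname{Beta}\Big(\frac32,\frac{n+1}2\Big).$$
Since $\mathbb EV'\le3/P$, Jensen's inequality gives the last claim. ∎

**Lemma A.2.** *Let $n\ge1$ and let $\hat\theta$ be minimax with $g$ bounded. Then*
$$\int_{B(y,R)}\|g\|^2\le CR^{n-2}\qquad\text{for all }y\in\mathbb R^n,\ R\ge1. \tag{13}$$
*Put $v=\omega(\|g\|)g$, and let $\bar r(\tau)$ be the average of $x\cdot v(x)$ over the sphere $\|x\|=e^\tau$. For $L\ge2$, let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to one on $[1,L]$ and zero outside $[0,L+1]$, with derivatives bounded independently of $L$. Then, with $C$ independent of $L$,*
$$\int\Big[\frac12\zeta^2\bar r^2-(n-2)\zeta^2\bar r+2\zeta\zeta'\bar r\Big]\mathrm d\tau\le C. \tag{14}$$

*Proof.* Let $f\ge0$ be smooth and integrable. Minimaxity gives
$$0\ge\int f(\theta)\big(\mathcal R(\theta,\hat\theta)-\mathcal R_0\big)\,\mathrm d\theta=\int\mathbb E\big[f(x-Z)\big(\|Z-g(x)\|-\|Z\|\big)\big]\,\mathrm dx .$$
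We expand $f(x-Z)$ around $x$ and treat the terms in turn.

- The constant term contributes $f\,(\ell(g)-\ell(0))$. Since $\psi'\le1$, we have $\ell(g)-\ell(0)=A\int_0^{\|g\|}\psi\ge A\|v\|^2/2$.
- The linear term contributes $A\nabla f\cdot v$, by Gaussian integration by parts.
- The quadratic term is at most $C\|\nabla^2f\|\|g\|^2$ in absolute value. Indeed, $\mathbb E[ZZ^\top(\|Z-g\|-\|Z\|)]$ is a smooth even function of $g$ that vanishes at $0$.
- The remainder is at most $f_3\|g\|$ in absolute value, where $f_3(x)=\mathbb E\big[\|Z\|^3\sup_{0\le t\le1}\|\nabla^3f(x-tZ)\|\big]$.

Thus, for both choices of $f$ below,
$$\int\Big[\frac12f\|v\|^2+\nabla f\cdot v\Big]\le C\int\big[\|\nabla^2f\|\|g\|^2+f_3\|g\|\big]. \tag{15}$$

First take $f(x)=\langle(x-y)/R\rangle^{-2n}$ and put $W=\int f\|g\|^2<\infty$. Then $\|\nabla^jf\|\le CR^{-j}f$ for $j\le3$, and $f_3\le CR^{-3}f$. Since $g$ is bounded, $c\|g\|\le\|v\|\le\|g\|$. So (15) gives
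$$cW\le CR^{-1}\sqrt{R^nW}+CR^{-2}W .$$
This proves (13) for large $R$. For bounded $R$ it follows from the boundedness of $g$.

Next take $f(x)=\zeta(\log\|x\|)^2\|x\|^{2-n}$. Uniformly in $L$, we have $\|\nabla^2f\|\le C\langle x\rangle^{-n}$ and $f_3\le C\langle x\rangle^{-n-1}$. By (13) and the boundedness of $g$, the right-hand side of (15) is bounded independently of $L$. On the left-hand side,
$$\nabla f=\big(2\zeta\zeta'-(n-2)\zeta^2\big)\frac x{\|x\|^n},\qquad f\|v\|^2\ge\zeta^2\,\frac{(x\cdot v)^2}{\|x\|^n}.$$
Polar coordinates and Jensen's inequality on each sphere give (14). ∎

## References

F. Abramovich, T. Sapatinas and B. W. Silverman (1998). Wavelet thresholding via a Bayesian approach. *J. R. Stat. Soc. B* 60.

A. J. Baranchik (1970). A family of minimax estimators of the mean of a multivariate normal distribution. *Ann. Math. Statist.* 41.

L. P. Barnes, A. Dytso, J. Liu and H. V. Poor (2023). $L^1$ estimation: On the optimality of linear estimators. arXiv:2309.09129.

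P. Bhagwat, W. E. Strawderman and E. I. George (2026). Proper Bayes minimax multiple shrinkage estimation. arXiv:2607.23717.

C. R. Blyth (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* 22.

A. C. Brandwein and W. E. Strawderman (1980). Minimax estimation of location parameters for spherically symmetric distributions with concave loss. *Ann. Statist.* 8.

L. D. Brown (1966). On the admissibility of invariant estimators of one or more location parameters. *Ann. Math. Statist.* 37.

L. D. Brown (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42.

L. D. Brown (1979). A heuristic method for determining admissibility of estimators, with applications. *Ann. Statist.* 7.

L. D. Brown and J. T. Hwang (1982). A unified admissibility proof. In *Statistical Decision Theory and Related Topics III*. Academic Press.

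R. E. Faith (1978). Minimax Bayes estimators of a multivariate normal mean. *J. Multivariate Anal.* 8.

M. Ghosh, V. Mergel and G. S. Datta (2008). Estimation, prediction and the Stein phenomenon under divergence loss. *J. Multivariate Anal.* 99.

P.-H. Heilmann and P. Ochs (2026). Euclidean distance-based Flow Matching. arXiv preprint, October 2026.

L. Hobbad, É. Marchand and I. Ouassou (2021). On shrinkage estimation of a spherically symmetric distribution for balanced loss functions. arXiv:2102.13083.

I. M. Johnstone and B. W. Silverman (2004). Needles and straw in haystacks: Empirical Bayes estimates of possibly sparse sequences. *Ann. Statist.* 32.

T. Kubokawa, É. Marchand and W. E. Strawderman (2015). On improved shrinkage estimators for concave loss. *Statist. Probab. Lett.* 96.

R. Kulkarni, A. DasGupta and B. Vidakovic (2026). Horseshoe-type shrinkage from ratio-generated priors. arXiv:2611.33330.

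É. Marchand and W. E. Strawderman (2019). On shrinkage estimation for balanced loss functions. arXiv:1904.03171.

Y. Maruyama (2014). $\ell_p$-norm based James–Stein estimation with minimaxity and sparsity. arXiv:1402.0302.

P. Milasevic and G. R. Ducharme (1987). Uniqueness of the spatial median. *Ann. Statist.* 15.

C. Stein (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9.

W. E. Strawderman (1971). Proper Bayes minimax estimators of the multivariate normal mean. *Ann. Math. Statist.* 42.

W. E. Strawderman (1972). On the existence of proper Bayes minimax estimators of the mean of a multivariate normal distribution. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* 1, 51–55.

H. H. Zhou and J. T. G. Hwang (2005). Minimax estimation with thresholding and its application to wavelet analysis. *Ann. Statist.* 33.
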